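# Computing all equilibria of randomly perturbed elliptic control games from a mesh-independent number of convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized Nash equilibrium problems with an elliptic state equation in at most three dimensions, bounded control sets and state constraints. No monotonicity, potential structure or nonsingularity is assumed. Instead, the data carry Gaussian noise of a fixed intensity. We give a randomized algorithm that, with high probability, approximates all equilibria of the following two kinds to accuracy $\varepsilon$ by solving $O(\log^5(1/\varepsilon))$ convex single-objective problems. The bound holds in function space and uniformly over conforming discretizations. For individually perturbed state bounds, positive control costs and a Hölder stable, possibly semilinear, state equation, the algorithm finds all KKT points whose multipliers obey a prescribed bound. For a linear equation with shared constraints it finds all variational equilibria, uniformly down to vanishing control costs. The constants are exponential in a power of the inverse noise intensity, and in the second case this power is optimal.

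**Keywords:** multiobjective optimal control, generalized Nash equilibrium, state constraints, nonmonotone variational inequality, mesh independence, smoothed analysis

## 1. Introduction

When several agents control the same elliptic equation and have to respect bounds on the state, they face a generalized Nash equilibrium problem (GNEP). Dreves (2016) gives each player a separate copy of the state, with separate constraints and multipliers, and applies a potential reduction method to the discretized Karush-Kuhn-Tucker (KKT) system. Accumulation points of this method are solutions, provided that the Jacobian of the system is nonsingular at all strictly feasible points. There is no bound on the work, and the reported iteration numbers tend to grow as the mesh is refined.

The difficulty is that such games need not be monotone. Monotonicity can be lost when the players observe different parts of the domain, when they have their own multipliers, or when the equation is nonlinear. The game may then have many isolated equilibria.

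To our knowledge, the existing methods avoid this situation or pass it on to a subproblem. Karl and Pörner (2018) assume sufficiently large control costs. The methods of Hintermüller and Surowiec (2013), Hintermüller, Surowiec and Kämmler (2015) and Kanzow and Steck (2019) solve a coupled equilibrium problem in each step. The recent splitting method of Sun, Wang and Zhao (2026) needs only quadratic optimization problems, but it requires a monotone game with joint constraints.

We show that, for noisy data, a nonmonotone elliptic game can be solved globally by a number of convex problems that is polylogarithmic in the accuracy and independent of the mesh. Theorem 1 treats individual state bounds and positive control costs. It yields, with high probability, all KKT points with multipliers below a given bound. For linear equations, convex objectives, small noise and a uniform Slater condition, these are all generalized Nash equilibria. Theorem 2 treats the variational equilibria of linear problems with shared constraints, and allows the control costs to vanish. Both results concern the perturbed game, and the accuracy may be arbitrarily small compared with the noise.

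Measuring complexity on perturbed data goes back to Spielman and Teng (2004). Noise alone does not make Nash equilibria easy to compute, see Boodaghians et al. (2020). The closest algorithmic work that we know is Attias et al. (2025), where one fixed point of a perturbed smooth map is found at a cost exponential in the dimension. For a single objective, Houska and Chachuat (2019) obtain bounds for global optimization in Hilbert space, which grow much faster with the accuracy. Generic properties of finite dimensional GNEPs are studied in Dorsch, Jongen and Shikhman (2013).

Our method combines several known devices. Making an operator monotone by a proximal term is classical, see Pennanen (2002). Propagating a population through decreasing noise levels comes from sequential Monte Carlo methods (Del Moral, Doucet and Jasra, 2006), and weighting by a mixture density from Veach and Guibas (1995). The constant in our bounds is the Wills functional, see Vitale (1996). Its interpretation as an integrated maximum likelihood is developed in Mourtada (2023). The new ingredient is a likelihood rule for discarding candidates. It keeps the population bounded at every scale, in any dimension, and is unlikely to lose any solution.

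Section 2 describes the games and states the results. Section 3 relates them to one abstract variational inequality. The algorithm is given in Section 4 and analysed in Section 5. Section 6 contains lower bounds, and Section 7 concludes.

## 2. Multiobjective optimal control problems with perturbed data

Let $\Omega\subset\mathbb R^d$, $d\le3$, be open and bounded. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$ and of its powers. Let $V$ be a closed subspace of $H_0^1(\Omega)$. The whole space gives the original problem, and a finite element space gives a discretized one.

For controls $u=(u^1,\dots,u^N)\in U_{ad}:=U_{ad}^1\times\dots\times U_{ad}^N$, the state $y=y(u)\in V$ solves

$$a(y,v)+(\beta(y),v)=\Big(\sum_{\nu=1}^Nu^\nu+f,\,v\Big)\qquad\forall v\in V. \tag{1}$$

For some $\ell\ge1$ we assume:

- (H1) the bilinear form $a$ is bounded, and $a(v,v)\ge\ell^{-1}\|\nabla v\|^2$;
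- (H2) $\|f\|\le\ell$, $\beta\in C^1(\mathbb R)$, $\beta(0)=0$, $0\le\beta'\le\ell$, and $\beta'$ is $\ell$-Lipschitz;
- (H3) each $U^\nu_{ad}\subset L^2(\Omega)$ is nonempty, closed, convex and contained in the ball of radius $\ell$;
- (H4) the control costs satisfy $0\le\alpha_\nu\le\ell$, and the state costs $j_\nu:L^2(\Omega)\to\mathbb R$ have $\ell$-Lipschitz gradients with $\|\nabla j_\nu(0)\|\le\ell$.

Control regions, box constraints and the discretization of the controls are all encoded in $U^\nu_{ad}$. Tracking functionals on arbitrary observation domains satisfy (H4).

Let $G:L^2(\Omega)\to V$ be defined by $a(Gz,v)=(z,v)$ for all $v\in V$. As an operator on $L^2(\Omega)$, it factors through the embedding $H_0^1(\Omega)\to L^2(\Omega)$ and its adjoint, with a middle factor of norm at most $\ell$. The singular values of the embedding are $O(i^{-1/d})$. Hence those of $G$ satisfy

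$$s_i(G)\le C\,i^{-2/d} \tag{2}$$

with $C$ independent of $V$. In particular, $G$ is a Hilbert-Schmidt operator.

Let $q^1,\dots,q^N$ be independent centred Gaussian vectors in $L^2(\Omega)$ with $\mathbb E(q^\nu,z)^2=\|Gz\|^2$. For a noise intensity $\sigma>0$, player $\nu$ minimizes

$$J^\nu(u):=j_\nu(y(u))+\frac{\alpha_\nu}2\|u^\nu\|^2-\sigma(q^\nu,u^\nu)$$

over $u^\nu\in U^\nu_{ad}$, subject to the state constraints described below. If $\beta=0$ and $j_\nu(y)=\frac12\|y-z^\nu\|^2$, the last term amounts to adding white noise of intensity $\sigma$ to the desired state $z^\nu$.

We measure work by the number of *convex problems* solved. These have a linear or convex quadratic objective and are specified in Section 3. Each is accompanied by $O(N)$ state and adjoint solves. The remaining work consists of drawing random samples and evaluating scalar products, whose number is at most quadratic in our bounds. Probabilities refer jointly to the noise and to the random choices of the algorithm.

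### Individual state bounds

Here we need one more assumption:

- (H5) $\|Gz\|_{C^{0,\theta}(\bar\Omega)}\le\ell\|z\|$ for some $\theta\in(0,1]$ and all $z\in L^2(\Omega)$.

For the Laplacian on a convex polygon or polyhedron, (H5) holds with $\theta=1/2$ by $H^2$-regularity. It then also holds uniformly for linear elements on quasi-uniform meshes. Indeed, nodal interpolation is stable in $C^{0,1/2}$. The discrete solution differs from the interpolant by $O(h^2\|z\|)$ in $L^2$, and the inverse estimate costs only $h^{-(d+1)/2}$.

By (H5), the adjoint $G^*$ maps measures on $\bar\Omega$ into $L^2(\Omega)$. Let $\varphi^1,\dots,\varphi^N$ be centred Gaussian fields with $\mathbb E(\int\varphi^\nu dm)^2=\|G^*m\|^2$, independent of each other and of the $q^\nu$. Thus $\varphi^\nu$ solves the linear state equation with a white noise source. By (H5) and the entropy bound of Dudley (1967), these fields are continuous and $\mathbb E\|\varphi^\nu\|_\infty\le C(\Omega,\ell,\theta)$.

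Player $\nu$ imposes bounds on the copy $y(u)+\sigma\varphi^\nu$ of the state:

$$c^\nu_\pm(u):=\pm\big(y(u)+\sigma\varphi^\nu-\psi^\nu_\pm\big)\le0\quad\text{on }K^\nu_\pm. \tag{3}$$

The sets $K_\pm^\nu\subseteq\bar\Omega$ are compact, and $\psi^\nu_\pm\in C(K^\nu_\pm)$. The sets may be empty or consist of mesh nodes.

A multiplier of player $\nu$ is a pair $m^\nu=(m_+^\nu,m_-^\nu)$ of nonnegative measures on $K^\nu_\pm$. Its *mass* is the sum of their total masses. We put $\bar m^\nu:=m_+^\nu-m_-^\nu$ and define the adjoint state

$$p^\nu(u,m):=\big(\partial_{u^\nu}y(u)\big)^*\big(\nabla j_\nu(y(u))+\bar m^\nu\big).$$

A pair $(u,m)$ with $u\in U_{ad}$ is an *$\varepsilon$-KKT point* if, for all $\nu$ and all $v\in U^\nu_{ad}$,

$$(\alpha_\nu u^\nu+p^\nu-\sigma q^\nu,u^\nu-v)\le\varepsilon,\qquad c_\pm^\nu(u)\le\varepsilon,\qquad\sum_\pm\int c^\nu_\pm(u)\,dm^\nu_\pm\ge-\varepsilon. \tag{4}$$

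For $\varepsilon=0$ these are the KKT conditions of the game.

**Theorem 1** *Let (H1)-(H5) hold, let $\alpha,\sigma,\delta,\varepsilon\in(0,1)$ and $\rho>0$, and suppose that $\alpha_\nu\ge\alpha$ for all $\nu$. There is a randomized algorithm that solves at most*

$$\exp\Big(\frac C{\alpha\sigma}\Big)\,\delta^{-5}\log^5\frac2\varepsilon$$

*convex problems and returns a finite list of $\varepsilon$-KKT points. With probability at least $1-\delta$, the control of every KKT point whose multipliers have mass at most $\rho$ lies within $L^2$-distance $\varepsilon$ of a control in the list. The constant $C$ depends only on $\Omega,N,\ell,\theta,\rho$.*

In the convex case, a uniform Slater condition, as used by Hintermüller and Surowiec (2013), supplies the bound $\rho$.

**Corollary 1** *In Theorem 1 let $\beta=0$ and let all $j_\nu$ be convex. Suppose that, for some $s\in(0,1]$, each player can satisfy the unperturbed bounds with margin $2s$, whatever admissible controls the others choose. There is $C_1=C_1(\Omega,N,\ell,\theta)$ such that the following holds for $\rho=C_1/s$.*

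*With probability at least $1-\delta-C_1e^{-s^2/(C_1\sigma^2)}$, every generalized Nash equilibrium of the perturbed game is within distance $\varepsilon$ of a listed control. Every listed control violates (3) by at most $\varepsilon$, and no player gains more than $2\varepsilon$ by a feasible deviation from it.*

### Shared constraints

Now let $\beta=0$ and let all $j_\nu$ be convex. We replace (3) by the unperturbed common constraint $y(u)\in Q$, where $Q\subseteq V$ is closed and convex. The set $X:=\{u\in U_{ad}\mid y(u)\in Q\}$ is assumed to be nonempty. We call $u\in X$ an *$\varepsilon$-variational equilibrium* if

$$\sum_{\nu=1}^N(\nabla_{u^\nu}J^\nu(u),u^\nu-v^\nu)\le\varepsilon\qquad\forall v\in X.$$

For $\varepsilon=0$ we obtain the usual variational equilibria.

**Theorem 2** *In this setting let (H1)-(H4) hold, and let $\sigma,\delta,\varepsilon\in(0,1)$. There is a randomized algorithm that solves at most*

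$$\exp\big(C\sigma^{-2d/(d+4)}\big)\,\delta^{-5}\log^5\frac2\varepsilon$$

*convex problems and returns a list of at most that many $\varepsilon$-variational equilibria. With probability at least $1-\delta$, for every variational equilibrium $u_*$ the list contains a point $u$ with*

$$\sum_{\nu=1}^N\Big(\|G(u^\nu-u_*^\nu)\|^2+\alpha_\nu\|u^\nu-u_*^\nu\|^2\Big)\le\varepsilon^2. \tag{5}$$

*The constant $C$ depends only on $\Omega,N,\ell$.*

Section 6 shows that the power $2d/(d+4)$ cannot be lowered in this class.

## 3. The relation of the games to a variational inequality

Let $E$ be a separable Banach space and $g$ a centred Gaussian vector in $E$. Its covariance operator $\Gamma:E^*\to E$ and the associated seminorm are given by

$$\langle\Gamma x,x'\rangle=\mathbb E\langle g,x\rangle\langle g,x'\rangle,\qquad|x|^2:=\langle\Gamma x,x\rangle.$$

Let $X\subset E^*$ be nonempty, convex and weak* compact. In the weak* topology $X$ is metrizable, and the pairing is continuous on $E\times X$. For a Borel map $F:X\to E$ and $b\in E$, put

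$$\operatorname{gap}_b(x):=\max_{x'\in X}\langle F(x)-b,x-x'\rangle.$$

A point $x\in X$ with $\operatorname{gap}_b(x)=0$ is called a *solution* for $b$. We assume that positive numbers $\lambda,w,W$ are given such that:

- (A1) $\langle F(x)-F(x'),x-x'\rangle\ge-\frac\lambda4|x-x'|^2$ for all $x,x'\in X$;
- (A2) for each $t>0$ a Borel map $R_t:E\to X$ is available such that $x=R_t(\eta)$ satisfies
$$\langle F(x)+\lambda\Gamma x-\eta,x-x'\rangle\le\lambda t^2\qquad\forall x'\in X;$$
- (A3) $\displaystyle\mathbb E\max_{x\in X}\langle g,x\rangle\le w$ and $\displaystyle\mathbb E\sup_{x\in X}\exp\Big(\frac\lambda\sigma\langle g,x\rangle-\frac{\lambda^2}{2\sigma^2}|x|^2\Big)\le W$.

By (A1), $R_t$ is an inexact solver for a monotone problem. It must be a fixed function of $\eta$ and $t$, with no other dependence on $b$.

The second expectation in (A3) is the Wills functional, and it is at least $1$. The inequality of McMullen (1991) and Vitale (1996) states that

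$$\mathbb E\exp\sup_x\big(Y_x-\tfrac12\mathbb EY_x^2\big)\le\exp\mathbb E\sup_xY_x$$

for every bounded separable centred Gaussian process $Y$. Thus one may always take

$$W=\exp(\lambda w/\sigma). \tag{6}$$

Since $\mathbb E\max\{\langle g,x\rangle,\langle g,x'\rangle\}=|x-x'|/\sqrt{2\pi}$, we also have

$$|x-x'|\le\sqrt{2\pi}\,w\qquad\forall x,x'\in X. \tag{7}$$

The following lemma constructs $R_t$ from convex problems.

**Lemma 1** *Let $F=D+F_1$, where $D:E^*\to E$ is linear, symmetric and positive semidefinite, and $F_1$ is Borel. Put $\|x\|_\lambda^2:=\langle Dx,x\rangle+\lambda|x|^2$, and let $\Delta$ be the diameter of $X$ in this seminorm. Assume that*

$$|\langle F_1(x)-F_1(x'),z\rangle|\le\tfrac14\|x-x'\|_\lambda\|z\|_\lambda\qquad\forall x,x'\in X,\ z\in E^*. \tag{8}$$

*Then (A1) and (A2) hold. An evaluation of $R_t$ requires $n$ minimizations over $X$ of $\frac12\|x\|_\lambda^2$ plus a linear term, where $n\ge1$ is any fixed integer with $4^{-n}\Delta^2\le\lambda t^2$. Moreover, every solution $x_*$ for $b$ satisfies*

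$$\tfrac34\|x-x_*\|_\lambda^2\le\operatorname{gap}_b(x)+\lambda|x-x_*|^2\qquad\forall x\in X. \tag{9}$$

*Proof.* By (8),

$$\langle F(x)-F(x'),x-x'\rangle+\lambda|x-x'|^2\ge\tfrac34\|x-x'\|_\lambda^2.$$

This gives (A1). It also gives (9), because $\langle F(x)-F(x_*),x-x_*\rangle\le\operatorname{gap}_b(x)$.

Fix $x_0\in X$, and let $x_{i+1}$ minimize $\frac12\|x\|_\lambda^2+\langle F_1(x_i)-\eta,x\rangle$ over $X$. The objective is weak* lower semicontinuous. Hence minimizers exist, and as a multifunction of the linear term they have a closed graph. Since $X$ is compact and metrizable, we can fix a Borel selection.

Adding the optimality conditions of two consecutive steps and using (8) gives $\|x_{i+1}-x_i\|_\lambda\le\frac14\|x_i-x_{i-1}\|_\lambda$. The optimality condition for $x_n$ then yields

$$\langle F(x_n)+\lambda\Gamma x_n-\eta,x_n-x'\rangle\le\langle F_1(x_n)-F_1(x_{n-1}),x_n-x'\rangle\le4^{-n}\Delta^2.$$

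So $R_t(\eta):=x_n$ satisfies (A2). □

For the game with individual bounds we take

$$E=L^2(\Omega)^N\times\prod_{\nu,\pm}C(K^\nu_\pm),\qquad g=\big((q^\nu)_\nu,(\pm\varphi^\nu)_{\nu,\pm}\big).$$

Let $X$ consist of all $x=(u,m)$ with $u\in U_{ad}$ and multipliers of mass at most $\rho$. Then

$$|x|^2=\sum_\nu\big(\|Gu^\nu\|^2+\|G^*\bar m^\nu\|^2\big).$$

We define

$$Dx:=\big((\alpha_\nu u^\nu)_\nu,0\big),\qquad F_1(x):=\Big((p^\nu(u,m))_\nu,\ \big(\mp(y(u)-\psi_\pm^\nu)\big)_{\nu,\pm}\Big).$$

The multiplier components of $F(x)-\sigma g$ are $-c_\pm^\nu(u)$. Therefore every KKT point in $X$ is a solution for $b=\sigma g$.

The convex problems of Lemma 1 decouple in this case. Each player solves one linear-quadratic control problem over $U_{ad}^\nu$ and one over measures of mass at most $\rho$.

**Lemma 2** *Under the assumptions of Theorem 1, conditions (8) and (A3) hold with $\lambda=C/\alpha$, $w=C$ and $W=\exp(C^2/(\alpha\sigma))$, for some $C=C(\Omega,N,\ell,\theta,\rho)\ge1$. In addition, $\|y(u)-y(u')\|_\infty\le C\|u-u'\|$.*

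*Proof.* For a measurable coefficient $0\le c\le\ell$, let $S_c$ be the solution operator in $V$ of the form $a(\cdot,\cdot)+(c\,\cdot,\cdot)$. By (H1), these operators are uniformly bounded on $L^2(\Omega)$. Their definition gives

$$S_c=G(I-cS_c)=(I-S_cc)G,\qquad S_c-S_{c'}=S_c(c'-c)S_{c'}.$$

Together with (H5), this implies, for functions $z$ and measures $\mu$,

$$\|S_cz\|_\infty\le C\|z\|,\qquad\|S_cz\|\le C\|Gz\|,\qquad\|S_c^*\mu\|\le C\|G^*\mu\|, \tag{10}$$

$$\|(S_c-S_{c'})z\|_\infty\le C\|c-c'\|\,\|z\|. \tag{11}$$

Let $x=(u,m)$ and $x'=(u',m')$ belong to $X$, with states $y$ and $y'$. Subtracting the state equations shows that

$$y-y'=S_{\hat c}\sum_\nu(u^\nu-u'^\nu),\qquad\hat c:=\int_0^1\beta'\big(y'+\tau(y-y')\big)\,d\tau.$$

Hence (10) gives the last assertion of the lemma, and also

$$\|y-y'\|\le C|x-x'|,\qquad\Big|\int(y-y')\,d\mu\Big|\le C\|G^*\mu\|\,\|u-u'\|. \tag{12}$$

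With $c=\beta'(y)$ and $c'=\beta'(y')$ we have $\partial_{u^\nu}y(u)=S_c$. Therefore

$$p^\nu(x)-p^\nu(x')=S_c^*\big(\nabla j_\nu(y)-\nabla j_\nu(y')+\bar m^\nu-\bar m'^\nu\big)+(S_c-S_{c'})^*\big(\nabla j_\nu(y')+\bar m'^\nu\big).$$

The last bracket is a measure of total variation at most $C$, and $\|c-c'\|\le\ell\|y-y'\|$. By (10)-(12), it follows that $\|p^\nu(x)-p^\nu(x')\|\le C|x-x'|$.

These estimates show that $F_1$ depends continuously on $(u,(G^*\bar m^\nu)_\nu)$ in the $L^2$-norm, so it is Borel. For $z=(z_u,z_m)\in E^*$ they give

$$|\langle F_1(x)-F_1(x'),z\rangle|\le C\big(|x-x'|\,\|z_u\|+\|u-u'\|\,|z|\big)\le\frac C{\sqrt{\alpha\lambda}}\|x-x'\|_\lambda\|z\|_\lambda.$$

Thus (8) holds as soon as $\alpha\lambda\ge16C^2$. Finally,

$$\mathbb E\max_{x\in X}\langle g,x\rangle\le\sum_\nu\big(\ell\,\mathbb E\|q^\nu\|+\rho\,\mathbb E\|\varphi^\nu\|_\infty\big)\le C.$$

After enlarging $C$, the value of $W$ follows from (6). □

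For shared constraints we take $E=L^2(\Omega)^N$, $g=(q^\nu)_\nu$, the set $X$ of Theorem 2, and

$$Du:=(\alpha_\nu u^\nu)_\nu,\qquad F_1(u):=\big(G^*\nabla j_\nu(y(u))\big)_\nu.$$

Now $|u|^2=\sum_\nu\|Gu^\nu\|^2$, and the solutions for $b=\sigma g$ are exactly the variational equilibria. Each convex problem of Lemma 1 is a linear-quadratic control problem with the original constraints.

**Lemma 3** *Under the assumptions of Theorem 2, conditions (8) and (A3) hold with $\lambda=4N\ell$, $w=C$ and $W=\exp(C\sigma^{-2d/(d+4)})$, for some $C=C(\Omega,N,\ell)\ge1$.*

*Proof.* Condition (8) follows from

$$|\langle F_1(u)-F_1(u'),z\rangle|\le\ell\,\|y(u)-y(u')\|\sum_\nu\|Gz^\nu\|\le N\ell\,|u-u'|\,|z|.$$

The bound for $w$ follows from (2).

In the right singular vectors of $G$ we have $\langle g,u\rangle=\sum_{\nu,i}s_ig_i^\nu u_i^\nu$, with independent standard normal $g_i^\nu$, and $|u|^2=\sum_{\nu,i}s_i^2(u_i^\nu)^2$. Put $\tau=\lambda/\sigma$ and let $\kappa>0$. We add the nonnegative number $\frac\kappa2\big(N\ell^2-\sum_{\nu,i}(u_i^\nu)^2\big)$ and maximize in each coordinate. For all $u\in X$ this gives

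$$\tau\langle g,u\rangle-\frac{\tau^2}2|u|^2\le\frac{\kappa N\ell^2}2+\sum_{\nu,i}\frac{\tau^2s_i^2(g_i^\nu)^2}{2(\kappa+\tau^2s_i^2)}.$$

The logarithm of the Wills functional is therefore at most

$$\frac{\kappa N\ell^2}2+\frac N2\sum_i\log\Big(1+\frac{\tau^2s_i^2}\kappa\Big)\le C\kappa+C(\sigma^2\kappa)^{-d/4}.$$

Here we used (2) and $\int_0^\infty\log(1+At^{-4/d})\,dt=C_dA^{d/4}$. It remains to choose $\kappa=\sigma^{-2d/(d+4)}$. □

## 4. The algorithm

Let $\gamma_t$ be the law of $tg$. By the Cameron-Martin theorem, see Bogachev (1998), the law of $\Gamma x+tg$ has the density

$$p_t(x,\xi):=\exp\Big(\frac{\langle\xi,x\rangle-\frac12|x|^2}{t^2}\Big)$$

with respect to $\gamma_t$. A direct calculation gives

$$\frac{p_t(x+te,\xi)}{p_t(x,\xi)}=\exp\big(\langle g,e\rangle-\tfrac12|e|^2\big)\qquad\text{if }\xi=\Gamma x+tg. \tag{13}$$

The algorithm maintains a list of candidates. Each candidate produces offspring by proximal steps with randomly displaced centres. An offspring survives with a probability that compares its own likelihood with that of the parents.

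For $\delta,\varepsilon\in(0,1)$, let $L$ be the smallest positive integer with $2(5/6)^L\sqrt{\log(44LW/\delta)}\le\varepsilon$. We set

$$Z:=\frac{4LW}\delta,\qquad r:=2\sqrt{\log(11Z)},\qquad\Lambda:=66\log Z,$$

$$M:=\lceil\Lambda\exp(0.72\,r^2)\rceil,\qquad t_k:=(5/6)^kw.$$

Then $Z\ge4$, $r\ge3.8$ and $rt_L\le\varepsilon w$.

**Algorithm 1: Proximal Branching Algorithm**

(S.0): Given $b\in E$, let $P_0$ consist of one fixed point of $X$. Set $k:=1$.

(S.1): Put $t:=t_k$. For each entry $\hat x$ of $P_{k-1}$ draw $M$ independent copies of $g$. For each copy compute
$$\xi:=\Gamma\hat x+tg,\qquad x:=R_t(b+\lambda\xi).$$

(S.2): Independently for each of these trials, put $x$ into the list $P_k$ with probability
$$\min\Big\{1,\ \frac{\Lambda\,p_t(x,\xi)}{M\sum_{x'\in P_{k-1}}p_t(x',\xi)}\Big\}.$$

(S.3): If $P_1,\dots,P_k$ have more than $\Lambda Z$ entries in total, return the empty list and STOP. If $k<L$, set $k:=k+1$ and go to (S.1).

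(S.4): Return all $x\in P_L$ with $\operatorname{gap}_b(x)\le8\lambda w^2\varepsilon$.

Entries of lists are counted with multiplicity. Step (S.4) requires at most $\Lambda Z$ linear optimization problems over $X$.

**Theorem 3** *Let (A1)-(A3) hold, and let $b=\sigma\zeta$, where $\zeta$ is a copy of $g$ independent of the random choices in Algorithm 1. Then, with an absolute constant $c$:*

*(a) $L\le c\log(2/\varepsilon)\log(3W/\delta)$, and the algorithm evaluates the maps $R_t$ at most $c\,\big(W\delta^{-1}\log(2/\varepsilon)\big)^4$ times.*

*(b) With probability at least $1-\delta$, for every solution $x_*$ the returned list contains a point $x$ with $|x-x_*|\le\varepsilon w$.*

The dimension of $E$ does not enter, and $F$ need not be differentiable.

## 5. Convergence and complexity

The analysis rests on the function

$$\pi_t(\xi):=p_t\big(R_t(b+\lambda\xi),\xi\big)$$

and its integral $Z_t(b):=\int\pi_t\,d\gamma_t$.

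Fix $b$ and $P_{k-1}$, and let $t=t_k$. The trials in round $k$ are independent. For a Borel set $A\subseteq E$, the expected number of accepted trials with $\xi\in A$ equals

$$\int_A\min\Big\{M\sum_{x'\in P_{k-1}}p_t(x',\xi),\ \Lambda\pi_t(\xi)\Big\}\,d\gamma_t(\xi). \tag{14}$$

Thus the expected length of $P_k$ is at most $\Lambda Z_t(b)$, however many parents there are. Our first lemma shows that, on average over the data, this bound does not deteriorate as $t\to0$.

**Lemma 4** *For every $t>0$ we have $\mathbb EZ_t(\sigma\zeta)\le W$.*

*Proof.* Let $g$ be independent of $\zeta$. Put $s_0:=\sigma/\lambda$ and $s:=(s_0^2+t^2)^{1/2}$. By rotation invariance,

$$\zeta':=(s_0\zeta+tg)/s,\qquad g':=(s_0g-t\zeta)/s$$

are again independent copies of $g$. Moreover,

$$\frac gt=\frac{\zeta'}s+\frac{s_0}{st}g',\qquad\frac\zeta{s_0}=\frac{\zeta'}s-\frac t{ss_0}g'.$$

The point $x:=R_t(\sigma\zeta+\lambda tg)=R_t(\lambda s\zeta')$ depends only on $\zeta'$. Consider the two random variables

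$$\exp\Big(\frac{\langle g,x\rangle}t-\frac{|x|^2}{2t^2}\Big)\qquad\text{and}\qquad\exp\Big(\frac{\langle\zeta,x\rangle}{s_0}-\frac{|x|^2}{2s_0^2}\Big).$$

We integrate over $g'$, using $\mathbb E\exp(\tau\langle g',x\rangle)=\exp(\tau^2|x|^2/2)$ for fixed $x$. Both variables then have the same conditional expectation given $\zeta'$, namely

$$\exp\Big(\frac{\langle\zeta',x\rangle}s-\frac{|x|^2}{2s^2}\Big).$$

Their expectations therefore agree. The first is $\mathbb EZ_t(\sigma\zeta)$, and the second is at most $W$ by (A3). □

The next lemma shows that each solution contributes at least a fixed amount to $Z_t(b)$. The same integral also controls how far a perturbed proximal step moves away from a solution. This takes the place of a nonsingularity condition.

**Lemma 5** *Fix $b\in E$ and a solution $x_*$. For $\xi=\Gamma x_*+tg$ write $R_t(b+\lambda\xi)=x_*+te$. Then*

$$\pi_t(\xi)\ge\exp\big(\tfrac14|e|^2-1\big)\,p_t(x_*,\xi). \tag{15}$$

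*Consequently:*

*(a) $\mathbb E_g\exp(\frac14|e|^2-1)\le Z_t(b)$.*

*(b) If solutions at distance zero in $|\cdot|$ are identified, their number is at most $3\liminf_{k\to\infty}Z_{t_k}(b)$.*

*Proof.* Let $x=x_*+te$. Since $x_*$ is a solution, (A1) gives

$$\langle F(x)-b,x-x_*\rangle\ge\langle F(x)-F(x_*),x-x_*\rangle\ge-\tfrac14\lambda t^2|e|^2.$$

On the other hand, (A2) with $x'=x_*$ reads

$$\langle F(x)-b,x-x_*\rangle+\lambda t^2\big(|e|^2-\langle g,e\rangle\big)\le\lambda t^2.$$

Hence $\langle g,e\rangle\ge\frac34|e|^2-1$, and (15) follows from (13). Integrating (15) against $\gamma_t$ proves (a).

For (b), let $x_1,\dots,x_n$ be solutions at positive mutual distances. The points $\Gamma x_i$ are distinct, so they have disjoint neighbourhoods $A_i\subset E$. By (15),

$$3Z_t(b)\ge\sum_{i=1}^n\int_{A_i}p_t(x_i,\xi)\,d\gamma_t(\xi)=\sum_{i=1}^n\mathbb P(\Gamma x_i+tg\in A_i).$$

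The right-hand side tends to $n$ as $t\to0$. □

We can now show that a solution is unlikely to be lost in a single round.

**Lemma 6** *Fix $b$, a solution $x_*$ and the list $P_{k-1}$. Suppose that $Z_{t_k}(b)\le Z$, and that some $\hat x\in P_{k-1}$ satisfies $|\hat x-x_*|\le rt_{k-1}$. Then, with probability at least $1-Z^{-3}$, the list $P_k$ contains a point $x$ with*

$$|x-x_*|\le rt_k,\qquad\operatorname{gap}_b(x)\le8\lambda w\,rt_k. \tag{16}$$

*Proof.* Let $t=t_k$, and use the notation of Lemma 5. Let $A$ be the set of all $\xi=\Gamma x_*+tg$ for which

$$\langle g,\hat x-x_*\rangle\ge0,\qquad|e|\le r,\qquad\max_{x',x''\in X}\langle g,x'-x''\rangle\le16w.$$

For Gaussian $g$, the first condition holds with probability at least $1/2$. By Lemma 5(a) and Markov's inequality, the second fails with probability at most $Z\exp(1-r^2/4)<1/4$. The maximum in the third has expectation at most $2w$, so that condition fails with probability at most $1/8$. Hence

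$$\int_Ap_t(x_*,\xi)\,d\gamma_t(\xi)\ge\tfrac18.$$

We have $|\hat x-x_*|\le1.2\,rt$. On $A$, formula (13) therefore gives

$$Mp_t(\hat x,\xi)\ge M\exp(-0.72\,r^2)\,p_t(x_*,\xi)\ge\Lambda p_t(x_*,\xi).$$

Together with (15), this shows that the integral (14) is at least

$$\frac\Lambda{8\exp(1)}\ge\frac\Lambda{22}=3\log Z.$$

The trials are independent, and $\prod_i(1-a_i)\le\exp(-\sum_ia_i)$ for probabilities $a_i$. So, with probability at least $1-Z^{-3}$, some trial with $\xi\in A$ is accepted.

Its offspring $x=x_*+te$ satisfies $|x-x_*|\le rt$. For $x'\in X$, we obtain from (A2), (7) and $t\le w$ that

$$\langle F(x)-b,x-x'\rangle\le\lambda t^2+\lambda t\langle g-\Gamma e,x-x'\rangle\le\lambda tw\big(17+\sqrt{2\pi}\,r\big).$$

Since $r\ge3.8$, this is at most $8\lambda wrt$. □

*Proof of Theorem 3.* The bound for $L$ follows from its definition. Because of (S.3), the number of evaluations of $R_t$ is at most

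$$M(1+\Lambda Z)\le c\,Z^{3.88}\log^2Z.$$

Inserting the definition of $Z$ and the bound for $L$ proves (a).

For (b), consider the process without the stopping rule in (S.3). We exclude four events.

1. *Some $k\le L$ has $Z_{t_k}(b)>Z$.* By Lemma 4 and Markov's inequality, this has probability at most $LW/Z=\delta/4$.
2. *$\liminf_kZ_{t_k}(b)>Z$.* By Lemma 4 and Fatou's lemma, this has probability at most $W/Z\le\delta/4$.
3. *The lists $P_1,\dots,P_L$ have more than $\Lambda Z$ entries.* By (14) and Lemma 4, their expected total length is at most $\Lambda LW$. The probability is therefore at most $\delta/4$.
4. *Neither of the first two events occurs, but for some solution no point of $P_L$ satisfies (16) with $k=L$.*

The fourth event is the projection of a Borel set along $X$, so it is measurable for the completed probability.

To bound its probability, fix $b$ outside the first two events. By Lemma 5(b), there are at most $3Z$ classes of solutions, and it suffices to treat one representative of each. By (7), the point in $P_0$ is within $rt_0$ of every solution. We apply Lemma 6 to each representative and each round. The conditional probability of the fourth event is then at most

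$$3Z\cdot L\cdot Z^{-3}\le L/Z\le\delta/4.$$

Outside these four events the algorithm reaches (S.4). Since $rt_L\le\varepsilon w$, the points satisfying (16) pass the test there and have the required accuracy. □

*Proof of Theorems 1 and 2.* By Lemmas 1-3, we can apply Theorem 3 with an accuracy $\varepsilon'\in(0,1)$ to be chosen.

In both settings $\lambda,w\ge1$ and $\Delta^2\le4N\ell^3+2\pi\lambda w^2$. Each evaluation of $R_t$ thus needs at most $C+L$ convex problems. Including (S.4), their total number is at most

$$C\big(W\delta^{-1}\log(2/\varepsilon')\big)^5. \tag{17}$$

Every returned point has gap at most $8\lambda w^2\varepsilon'$. By (9), with probability at least $1-\delta$, every solution $x_*$ has a returned point $x$ with

$$\|x-x_*\|_\lambda^2\le12\lambda w^2\varepsilon'. \tag{18}$$

For Theorem 2 we take $\varepsilon'=\varepsilon^2/(12\lambda w^2)$. Then all returned gaps are at most $\varepsilon$, and (18) implies (5). The bound on the work follows from (17) and Lemma 3.

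For Theorem 1 we take $\varepsilon'=c_0\alpha^2\varepsilon^2$, with a small constant $c_0$. All returned gaps are again at most $\varepsilon$. Testing the gap with a change of $u^\nu$ alone gives the first condition in (4). Replacing $m^\nu$ by $0$ gives the third. We delete from the list all points that violate the second.

Let $x_*=(u_*,m_*)$ be a KKT point in $X$. By (18), the corresponding returned point satisfies

$$\|u-u_*\|^2\le12\lambda w^2\varepsilon'/\alpha\le Cc_0\varepsilon^2.$$

For small $c_0$, Lemma 2 gives both $\|u-u_*\|\le\varepsilon$ and $\|y(u)-y(u_*)\|_\infty\le\varepsilon$. So this point is not deleted. Finally, the powers of $\log(2/\alpha)$ in (17) are absorbed by $\exp(C/(\alpha\sigma))$. □

*Proof of Corollary 1.* By Gaussian concentration of norms, see Bogachev (1998), the inequalities $\sigma\|\varphi^\nu\|_\infty\le s$ and $\sigma\|q^\nu\|\le1$ hold for all $\nu$, except with probability $C_1e^{-s^2/(C_1\sigma^2)}$.

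On this event each player has a Slater point for (3) with margin $s$. After enlarging $C_1$, each $J^\nu$ varies by at most $C_1$ on $U_{ad}$. At a generalized Nash equilibrium, the multiplier rule for convex programs therefore provides a multiplier for each player. Evaluating the Lagrangian at the Slater point shows that its mass is at most $C_1/s$. Thus Theorem 1 covers every equilibrium.

For the last assertion, the first condition in (4) and convexity show that $u^\nu$ minimizes the Lagrangian of player $\nu$ up to $\varepsilon$. The third condition then bounds the gain from any feasible deviation by $2\varepsilon$. □

## 6. Examples

The first example shows that the power of $\sigma$ in Theorem 2 is optimal. It uses polyhedral control sets that are not pointwise boxes.

**Example 1** Let $\Omega=(0,1)^d$, $V=Q=H_0^1(\Omega)$, $a(y,v)=(\nabla y,\nabla v)$, $N=2$, $f=0$ and $\alpha_1=\alpha_2=0$. Choose disjoint closed balls $O_1,O_2\subset\Omega$ of positive radius. Choose $e^1,e^2\in C_c^\infty(\Omega)$ such that $e^\nu=1$ on $O_\nu$ and $e^\nu=-2$ on the other ball.

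Divide $\Omega$ into $n^d$ equal cubes with lower corners $z_i$, and put $e_i^\nu:=n^{-2}e^\nu(n(\cdot-z_i))$. Define

$$U^\nu_{ad}:=\Big\{-\Delta\sum_ia_i^\nu e_i^\nu\ \Big|\ |a_i^\nu|\le1\Big\},\qquad j_\nu(y):=\frac12\sum_i\int_{z_i+O_\nu/n}y^2.$$

Here $\Delta$ is the Laplacian. Assumptions (H1)-(H4) hold with $\ell$ independent of $n$.

The game splits into one game for each cube. In cube $i$, player 1 minimizes

$$\tfrac12|O_1|\,n^{-d-4}(a_i^1-2a_i^2)^2-\sigma n^{-(d+4)/2}\|e^1\|\,g_i^1a_i^1,$$

where $g_i^1$ is standard normal. The problem of player 2 is symmetric. The best response of player $\nu$ is thus the projection onto $[-1,1]$ of

$$2a_i^{3-\nu}+\tau_i^\nu,\qquad\tau_i^\nu:=\sigma n^{(d+4)/2}\|e^\nu\|\,g_i^\nu/|O_\nu|.$$

Each cube has an equilibrium by Brouwer's theorem. If $|\tau_i^1|,|\tau_i^2|\le1$, then both $(1,1)$ and $(-1,-1)$ are equilibria.

Let $n=\lfloor c_1\sigma^{-2/(d+4)}\rfloor$, where $c_1$ is a small constant and $\sigma$ is so small that $n\ge1$. Each cube then has these two equilibria with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this happens in at least half of the cubes.

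In that case the game has at least $2^{n^d/2}$ variational equilibria. Their mutual distances in $|\cdot|$ are at least $2n^{-(d+4)/2}\|e^1\|$, which exceeds $2\sigma$ for small $c_1$. Any list satisfying (5) with $\varepsilon=\sigma$ therefore has at least $\exp(c_2\sigma^{-2d/(d+4)})$ entries, for a constant $c_2>0$.

The second example shows that the noise cannot be dropped.

**Example 2** In Example 1, replace the value $-2$ by $-1$, take $\sigma=0$, and let $n$ be arbitrary. Every choice with $a_i^1=a_i^2$ for all $i$ is now an equilibrium. A list satisfying (5) needs at least $c(n)\varepsilon^{-n^d}$ entries. Since $n$ is arbitrary, no polynomial in $1/\varepsilon$ bounds the length of such lists over the unperturbed class.

## 7. Conclusion

Under Gaussian perturbations of the data, nonmonotone elliptic games can be solved globally, with high probability, by polylogarithmically many convex problems, and this number does not depend on the discretization. For individual state bounds and positive control costs we obtain all KKT points below a given multiplier bound, also for semilinear equations. For linear equations with shared constraints we obtain all variational equilibria, with the optimal power of the noise intensity.

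These are complexity results. The constants are large, and we have not tested the algorithm numerically. The work for one convex problem still depends on the mesh, and we have not estimated the distance between discrete and continuous equilibria. It remains open whether the dependence on $\alpha$ in Theorem 1 is necessary, and whether the fifth power of the logarithm can be reduced to the first.
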